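# Global Analysis of the Formation Problem under Fast Random One-Sided Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient law of formation control steers three robots to a prescribed triangle from every non-collinear start. For larger formations it can have stable undesired equilibria. This paper shows that the same law escapes all of them if each robot sees only a randomly changing subset of its neighbours, for instance at most one at a time. We consider $n\ge\max\{7,d+4\}$ robots in $\mathbb R^d$, $d\ge2$, an arbitrary rigid graph, and a generic target. The robots switch independently and sufficiently fast. Each robot sometimes sees nobody and sometimes each neighbour alone, and each link is seen equally often from its two ends. Then the robots attain the prescribed distances almost surely and exponentially from every initial position that does not lie in a hyperplane, and from no other. The proof combines an instability theorem for the degenerate formations with a mechanism by which a robot and $d+2$ of its neighbours propel themselves.

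## I. Introduction

In formation control a group of mobile robots has to reach prescribed mutual distances, while each robot measures only the relative positions of its neighbours. The standard solution lets every robot descend the gradient of its own distance errors. On an undirected graph this law stabilizes infinitesimally rigid formations locally [1].

Global results are available for special graphs. For the triangle, every non-collinear formation converges to the target [2], [3]. Dörfler and Francis [4] recovered this fact from a geometric instability theorem for the collinear formations, and they proposed to treat switching sensor graphs and larger rigid formations in the same spirit. Degenerate equilibria are now known to be unstable for all undirected graphs [5], and related gradient laws stabilize triangulated formations almost globally [6]. In general, however, the potential has undesired local minima, even for seven robots in the plane on the complete graph [7]. Fixed directed graphs meet further obstructions [8]. Proposed remedies change the controller. They use adaptive perturbations [9] (but see [10]), an additional coordinate on the complete graph [11], or internal states and communication [12].

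The present paper keeps the control law and lets the sensor graph switch at random, so that a link is often seen from only one end. Theorem IV.2 extends the result for the triangle to every rigid graph with at least $\max\{7,d+4\}$ nodes. For a generic target, and for fast switching of the kind specified in Section II-B, the robots converge almost surely if and only if they do not start in a hyperplane. This does not follow from averaging, since the averaged system is the gradient flow with all of its traps. We know of no earlier determination of the exact region of attraction for general rigid graphs.

Several ingredients have precedents. The Lie algebra in Lemma III.1 was used in [13] to prove controllability when the link gains are free inputs. Here their signs are dictated by the distance errors, which is the main difficulty. Non-reciprocal forces caused by mismatched distances are known to move a formation [14], and random one-sided distance corrections underlie the Vivaldi algorithm [15]. Section III draws on the regularity theory of randomly switched flows [16], [17] and on the use of occupation measures in stochastic persistence [18].

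Section II sets up the problem and collects preliminary estimates. Section III proves that the degenerate formations repel. Section IV shows that the target can be approached from all other formations and derives the global result. Section V concludes.

## II. The Formation Control Problem with Random Sensing

### A. The Setup

Consider $n$ robots with dynamics $\dot z_i=u_i$ in $\mathbb R^d$, where $d\ge2$ and $n\ge d+2$. The edges of an undirected graph $\mathcal G$ are called *links*, and the link $ij$ has the desired length $\ell_{ij}>0$. Put
$$e_{ij}=z_j-z_i,\qquad \psi_{ij}=\|e_{ij}\|^2-\ell_{ij}^2 .$$
A link is *exact* if $\psi_{ij}=0$. A formation is *infinitesimally rigid* if the Jacobian of $\psi$ has the largest possible rank, $dn-\binom{d+1}2$. The graph is *rigid* if some formation, and hence almost every formation, has this property. Rigid graphs are $d$-connected [19].

To remove translations, we arrange the positions as the rows of a matrix, subtract the centroid, and identify $\mathbb R^n/\mathbb R\mathbf 1\cong\mathbf 1^\perp$ isometrically with $\mathbb R^{n-1}$. Then $z$ belongs to $\mathcal Z=\mathbb R^{(n-1)\times d}$, which carries the Frobenius norm. Its singular values are $s_1(z)\ge\dots\ge s_d(z)$. The *target formation* and the *flat set* are
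$$\mathcal E=\{z:\psi(z)=0\},\qquad \mathcal N=\{z:\operatorname{rank}z<d\}.$$
We call the distances *regular* if the following two conditions hold.

**(R1)** The set $\mathcal E$ is non-empty and all of its points are infinitesimally rigid.

**(R2)** If $\psi_{ij}e_{ij}=0$ for all links, then $z\in\mathcal E$ or $z=0$.

By (R1), $\mathcal G$ is rigid, and $\mathcal E$ is compact and disjoint from $\mathcal N$.

**Lemma II.1.** *If $\mathcal G$ is rigid, the distances $\ell_{ij}=\|p_i-p_j\|$ are regular for almost every $p\in\mathbb R^{dn}$.*

*Proof.* For a set $F$ of links, let $\Lambda_F$ map a formation to the squared lengths of these links, and let $r_F$ be its generic rank. The preimage under $\Lambda_F$ of a semialgebraic set of dimension less than $r_F$ is a null set. Together with the semialgebraic Sard theorem [20], this gives (R1).

For (R2) we may assume that the $\ell_{ij}$ are distinct. Suppose that $z$ violates (R2). Let $F_0$ be the set of links of length zero at $z$, and $F$ its complement. Both are non-empty. The connected components of $F_0$ partition the robots into $s\ge2$ clusters, including singletons. Two clusters are joined by at most one link, since two such links would have the same desired length. Hence $d$-connectivity gives $s\ge d+1$.

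The formations with collapsed clusters therefore have a $\Lambda_F$-image of dimension at most $ds-\binom{d+1}2$, and this image contains $\Lambda_F(p)=\Lambda_F(z)$. On the other hand $r_{F_0}<d(n-s)$, because each cluster of a generic formation can be translated and at least one can be rotated. Thus
$$r_F\ge dn-\tbinom{d+1}2-r_{F_0}>ds-\tbinom{d+1}2 ,$$
and $p$ lies in one of finitely many null sets. ∎

### B. The Gradient Law on a Switching Sensor Graph

At time $t$ robot $i$ sees a subset $\sigma_i(t)$ of its neighbours and applies the usual law:
$$\dot z_i=\sum_{j\in\sigma_i(t)}\psi_{ij}\,e_{ij}.\tag{1}$$
Each robot has a Poisson clock of rate $1/\epsilon$. When it rings, $\sigma_i$ is drawn anew from a distribution $\pi_i$. All clocks and draws are independent. Let $w_{ij}$ be the probability under $\pi_i$ that $j\in\sigma_i$. The sensing is *admissible* if
$$\pi_i(\emptyset)>0,\qquad \pi_i(\{j\})>0,\qquad w_{ij}=w_{ji}$$
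for all neighbours $i,j$. For example, each neighbour may be occluded independently with probability $1/2$. Alternatively, a robot with one camera may pick each neighbour with probability $1/n$ and otherwise rest.

From now on the distances are regular and the sensing is admissible. The letters $c,C$ denote positive constants that do not depend on $\epsilon$.

A possible value of $\sigma=(\sigma_1,\dots,\sigma_n)$ is a *mode*. It is *elementary* if one robot sees one neighbour and all others see nobody. Let $E_{ij}$ map $y\in\mathbb R^n$ to the vector with $i$-th entry $y_j-y_i$ and zeros elsewhere. We regard $E_{ij}$ as an operator on $\mathbb R^n/\mathbb R\mathbf 1$. On $\mathcal Z$, equation (1) reads
$$\dot z=f_\sigma(z)=\Big(\sum_i\sum_{j\in\sigma_i}\psi_{ij}(z)E_{ij}\Big)z.\tag{2}$$
Thus $z(t)=A(t)z(0)$, where $A(t)$ is the invertible transition matrix of (2). In particular, $\mathcal N$ and its complement are invariant.

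Let $D$ be the diameter of the formation. Terms of (1) with $\psi_{ij}\ge0$ do not separate a diametral pair, and terms with $\psi_{ij}<0$ are bounded. Hence solutions exist for all $t\ge0$, and for every switching signal
$$D(t)\le D(0)+Ct.\tag{3}$$

The mean of $f_\sigma$ is $-\nabla V$, where $V=\frac14\sum w_{ij}\psi_{ij}^2$ and the sum runs over the links. The deviation of a signal from its mean is measured by
$$\delta(T)=\max_{i,j}\ \sup_{t\le T}\Big|\int_0^t(\mathbb 1_{j\in\sigma_i(u)}-w_{ij})\,du\Big|.$$
Adding $\epsilon\mathbb 1_{j\in\sigma_i(t)}$ to the integral gives a martingale of variance at most $\epsilon t$. By Doob's inequality,
$$\mathbb E\,\delta(T)\le C(\epsilon+\sqrt{\epsilon T}).\tag{4}$$
We use the *averaging principle* in the following form. For fixed $T$, bounded initial conditions and bounded distances, the flow of (2) on $[0,T]$ and its Jacobian tend uniformly to those of $-\nabla V$ as $\delta(T)\to0$. This follows by integrating by parts in (2) and in its variational equation, and then applying Gronwall's inequality.

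### C. Preliminary Stability Results

Let $\mathcal L$ be the generator of the Markov process $(z,\sigma)$, and put $W=V+\epsilon\langle\nabla V,f_\sigma\rangle$. The jump part of $\mathcal L$ maps $f_\sigma$ to $-(\nabla V+f_\sigma)/\epsilon$. With primes denoting derivatives in $z$, we obtain
$$\mathcal LW=-\|\nabla V\|^2+\epsilon\langle\nabla V,f_\sigma\rangle'f_\sigma,\qquad \mathcal L(z+\epsilon f_\sigma)=-\nabla V+\epsilon f_\sigma'f_\sigma.\tag{5}$$

**Lemma II.2.** *There is an open neighbourhood $\mathcal U$ of $\mathcal E$ such that, for small $\epsilon$ and $z(0)\in\mathcal U$, the function $V(z(t))$ decays exponentially with probability at least $1/2$.*

*Proof.* By (R1), $\psi$ has constant rank near $\mathcal E$. So $\mathcal E$ is a compact manifold, and the Hessian of $V$ is positive definite on its normal spaces. Hence $\|\nabla V\|^2\ge cV$ on some sublevel set $\{V\le\rho\}$. On this set $\nabla V$ and $f_\sigma$ are $O(\sqrt V)$. For small $\epsilon$ it follows that $V/2\le W\le2V$ and $\mathcal LW\le-cW$ there.

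Thus $e^{ct}W$, stopped on leaving the set, is a non-negative supermartingale. It is almost surely bounded, and if $V(z(0))<\rho/8$ the probability of leaving is at most $1/2$. ∎

**Lemma II.3.** *For every $q\ge1$ there is a constant $C_q$ such that $\limsup_{t\to\infty}\mathbb E\|z(t)\|^q\le C_q$ for all small $\epsilon$ and all initial states. Every stationary distribution obeys the same bound.*

*Proof.* We claim that, for large $D_0=D(0)$, the diameter drops to $D_0/2$ before time $1$ with probability at least $c$.

Divide lengths by $D_0$ and multiply time by $D_0^2$. This gives (1) with distances $\ell_{ij}/D_0$ and with $\kappa=\epsilon D_0^2$ in place of $\epsilon$. For zero distances the averaged flow satisfies $\frac{d}{dt}\|z\|^2\le-c\|z\|^4$, so it reduces the diameter from $1$ to $1/4$ in a fixed time. By (4) and averaging, the claim holds whenever $\kappa\le\kappa_0$, for some $\kappa_0>0$.

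Now let $\kappa>\kappa_0$, and fix a rooted spanning tree and a constant $M$. With a probability bounded below independently of $\epsilon$, the following happens within time $C\epsilon$. All robots come to rest. Then, starting next to the root, each in turn sees only its parent for a time at least $M\epsilon$, while the others rest. The squared length $y$ of the active link obeys $\dot y=-2y(y-\ell^2)$. It therefore ends at most at
$$\max\{2\ell^2,1/(M\epsilon)\}\le\max\{2\ell^2,D_0^2/(M\kappa_0)\}.$$
For large $M$ and $D_0$ this is below $(D_0/2n)^2$, which proves the claim.

The claim and (3) give $\mathbb E D(1)^q\le(1-c)D_0^q+C$ for all $D_0$. Iteration yields the first assertion. For the second, apply the first and Fatou's lemma to truncations of $\|z\|^q$. ∎

In the remainder of this section and in Section III we use the time horizon
$$T=\lceil(\log\epsilon)^2\rceil .$$

**Lemma II.4.** *For small $\epsilon$, every stationary distribution $\nu$ satisfies*
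$$\int\|\nabla V\|^2d\nu\le C\epsilon,\qquad \mathbb E_\nu\sup_{t\le T}\|z(t)-z(0)\|\le C\sqrt\epsilon\,T^3.$$

*Proof.* The first bound follows from $\int\mathcal LW\,d\nu=0$, (5) and Lemma II.3. By (5) and the first bound, the drift of $z+\epsilon f_\sigma$ has mean norm at most $C\sqrt\epsilon$. Its martingale part has jumps of size $O(\epsilon(1+\|z\|^3))$ at rate $n/\epsilon$, and so has variance at most $C\epsilon T$ at time $T$. Finally, (3) gives $\mathbb E_\nu\sup_{t\le T}\|\epsilon f_\sigma\|\le C\epsilon T^3$. Doob's inequality completes the proof. ∎

## III. An Instability Theorem for the Flat Set

A trajectory cannot reach $\mathcal N$ in finite time, but it might approach it. To exclude this we show that the switching spreads the matrix $A(t)$ in all directions, and that only a very thin set of matrices fails to excite the instability of a flat equilibrium.

### A. The Notion of a Rich Switching Sequence

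Let $\omega$ be a sequence of $m$ modes. Denote by $A_\omega(z,t)$ the transition matrix obtained by applying them from $z$ with durations $t=(t_1,\dots,t_m)$. It is analytic in $(z,t)$ near $t=0$. We call $\omega$ *rich* at $z$ if some minor of order $(n-1)^2$ of $\partial A_\omega/\partial t$ does not vanish identically near $t=0$.

**Lemma III.1.** *At every $z\notin\mathcal E$ there is a rich sequence of elementary modes.*

*Proof.* First we make all $\psi_{ij}$ non-zero. If $z=0$, they already are. Otherwise (R2) provides a link with $\psi_{ij}e_{ij}\ne0$. When robot $i$ sees only $j$, it moves along a line with non-zero speed. After any sufficiently short positive time, all links at $i$ are non-zero and inexact. Each neighbour of $i$ can then move in the same way, and we proceed along a spanning tree.

An elementary mode multiplies $A$ on the left by $\exp(\theta E_{ij})$, where $\theta=\int\psi_{ij}\,dt$. Once all $\psi_{ij}$ are non-zero, the map from the subsequent durations to these exponents is a local diffeomorphism at zero. For distinct $i,j,k$,
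$$[E_{ij},E_{jk}]=E_{ik}-E_{ij}.$$
Since $\mathcal G$ is connected, the links generate all $E_{ik}$, and these span all operators on $\mathbb R^n/\mathbb R\mathbf 1$. By the accessibility theorem for bracket-generating families [21], some finite product of such exponentials has rank $(n-1)^2$ at some value of its exponents. By analyticity it has this rank at values arbitrarily close to zero. ∎

**Lemma III.2.** *Every $z^*\notin\mathcal E$ has a neighbourhood with the following property. For each $\eta>0$ there are $m$ and $C$ such that, if $\epsilon$ is small, $z(0)$ lies in the neighbourhood, and $\tau$ is the time of the $m$-th clock ring, then some event $G$, determined by the signal up to $\tau$, satisfies $\mathbb P(G)\ge1-\eta$, $\tau\le C\epsilon$ on $G$, and*
$$\mathbb P\big(G\cap\{A(\tau)\in\mathcal B\}\big)\le\epsilon^{-C}\operatorname{vol}(\mathcal B)$$
*for every Borel set $\mathcal B$ of matrices.*

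*Proof.* Take a sequence $\omega_0$ that is rich at $z^*$. For one of its minors, a partial derivative in $t$ of some order $N\ge0$ is non-zero at $t=0$. This derivative is bounded away from zero on a neighbourhood of $z^*$.

The times between clock rings are $\epsilon t_1,\epsilon t_2,\dots$, where the $t_l$ are independent exponential variables of rate $n$. They are independent of the successive modes, which form an irreducible finite Markov chain. For large $m$, the first $m$ modes contain $\omega_0$ as a subsequence with probability at least $1-\eta/2$.

Condition on one of the finitely many such sequences. Setting the additional durations to zero shows that it has a minor $J$ with the same non-zero derivative. For bounded $t$, Taylor's formula gives
$$J(z,\epsilon t)=Q(t)+O(\epsilon^{N+1}),$$
where $Q$ has degree at most $N$ and a coefficient of modulus at least $c\epsilon^N$. Over all polynomials of degree at most $N$ with unit coefficient norm, the probability of a value in $[-a,a]$ tends to zero uniformly as $a\to0$. Indeed, these polynomials form a compact set and their zero sets are null. Hence, for small $\epsilon$, we have $\|t\|\le C$ and $|J|\ge\epsilon^{N+1}$ with conditional probability at least $1-\eta/2$. These conditions define $G$.

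Freeze the durations that do not index columns of $J$. The map from the remaining durations to $A$ has bounded first and second derivatives. It is therefore injective on each cube of side $c\epsilon^{N+1}$ that contains a point with $|J|\ge\epsilon^{N+1}$. The number of cubes needed, the density of the durations, and $1/|J|$ on $G$ are all bounded by powers of $1/\epsilon$. A change of variables gives the estimate. ∎

### B. Instability of the Flat Equilibria

**Lemma III.3.** *Let $z^*\in\mathcal N$ be a critical point of $V$ of rank $k$. There are $\rho,\beta>0$ such that*
$$\mathbb P\Big(\sup_{t\le T}\|z(t)-z_0\|<\rho\ \text{ and }\ s_{k+1}(z(T))<e^{\beta T}s_{k+1}(z_0)\Big)\to0\tag{6}$$
*as $\epsilon\to0$, uniformly over initial modes and initial positions $z_0\notin\mathcal N$ with $\|z_0-z^*\|<\rho$.*

*Proof.* We begin with the linearization, as in [5]. Let $L$ be the symmetric matrix with $y^TLy=\sum w_{ij}\psi_{ij}(z^*)(y_i-y_j)^2$. Then $Lz^*=\nabla V(z^*)=0$. For $p\in\mathcal E$,
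$$\langle p,Lp\rangle=\langle p,Lp\rangle-\langle z^*,Lz^*\rangle=-\sum w_{ij}\psi_{ij}(z^*)^2<0,$$
so $L$ has a negative eigenvalue.

Let $H=-\nabla^2V(z^*)$, and let $\Pi$ be the orthogonal projector onto the row space of $z^*$. On the non-trivial subspace $\{\xi:\xi\Pi=0\}$ we have $H\xi=-L\xi$. Hence the largest eigenvalue $\lambda$ of $H$ is positive. The orthogonal complement of this subspace is also invariant and consists of the matrices $Bz^*$. So the eigenspace $\mathcal T$ of $\lambda$ falls under one of two cases:

1. $\mathcal T$ contains a non-zero matrix of the form $Bz^*$.
2. $\mathcal T=\{\xi:-L\xi=\lambda\xi,\ \xi\Pi=0\}$.

Let $P$ be the orthogonal projector onto $\mathcal T$, and consider the cone $\mathcal C=\{\xi:\|\xi-P\xi\|\le\|P\xi\|\}$. Every linear map close to $e^H$ maps $\mathcal C$ into itself and multiplies $\|P\xi\|$ on $\mathcal C$ by at least $e^{\lambda/2}$.

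Let $U$ be the ball of radius $2\rho$ about $z^*$. By averaging, we can choose $\rho$ and $\delta_0$ so small that the following holds for every signal with $\delta(T)\le\delta_0$. If two trajectories lie in $U$ at the times $0,1,\dots,T-1$ and their initial difference is in $\mathcal C$, then their difference is in $\mathcal C$ at these times. Moreover, its projection onto $\mathcal T$ grows by at least $e^{\lambda/2}$ in each step.

Fix such a signal, with flow $\Phi$, and put $s=s_{k+1}(z_0)>0$. Let $\mathcal B$ be the set of matrices $A$ with $\|A-I\|\le1$ such that
$$\Phi(j,Az_0)\in U\quad(0\le j\le T-1),\qquad s_{k+1}\big(\Phi(T-1,Az_0)\big)\le e^{\lambda T/4}s.$$
We claim that, for small $\rho$, there is a matrix $B$ of unit norm such that
$$A,\ A+\theta B\in\mathcal B\quad\Longrightarrow\quad|\theta|\le Ce^{-\lambda T/4}.\tag{7}$$

*Case 1.* Choose $B$ with $0\ne Bz^*\in\mathcal T$. For small $\rho$ we have $Bz_0\in\mathcal C$ and $\|PBz_0\|\ge c$. Thus $c|\theta|e^{\lambda(T-1)/2}\le4\rho$, which implies (7).

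*Case 2.* Let $u,v$ be unit left and right singular vectors of $z_0$ for $s$, and let $\phi$ be a unit vector with $-L\phi=\lambda\phi$. Put $B=\phi u^T$, so that $Bz_0=s\phi v^T$. Since $\|z^*v\|\le2\rho$, we have $\|\Pi v\|\le1/2$ for small $\rho$. Therefore $Bz_0\in\mathcal C$ and $\|PBz_0\|\ge s/2$.

The rows and columns of matrices in $\mathcal T$ are orthogonal to those of $z^*$. So $\mathcal T$ is normal at $z^*$ to the manifold of matrices of rank $k$, and $\|P(y-y')\|\le\frac14\|y-y'\|$ for points $y,y'$ of this manifold near $z^*$. Let $z,z'\in U$ with $z-z'\in\mathcal C$, let $y,y'$ be their nearest points on the manifold, and put $a=\|z-y\|+\|z'-y'\|$. Then
$$\|P(z-z')\|\le a+\tfrac14\big(\sqrt2\,\|P(z-z')\|+a\big).$$
Consequently $\|P(z-z')\|\le2a\le C\big(s_{k+1}(z)+s_{k+1}(z')\big)$. At time $T-1$ this gives $|\theta|\,s\,e^{\lambda(T-1)/2}\le Ce^{\lambda T/4}s$. The factor $s$ cancels, and (7) follows.

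By (7) and Fubini's theorem, $\operatorname{vol}(\mathcal B)\le Ce^{-\lambda T/4}$.

Now take $\beta=\lambda/8$, and take $\tau$ and $G$ from Lemma III.2. Construct $\mathcal B$ from the signal after $\tau$. Given $\sigma(\tau)$, this signal is independent of the past, and by (4) it satisfies $\delta(T)\le\delta_0$ with probability tending to one. On the event in (6) intersected with $G$, the value of $s_{k+1}$ changes by a bounded factor between the times $\tau+T-1$ and $T$. Hence $A(\tau)\in\mathcal B$ there for small $\epsilon$. The probability in (6) is thus at most
$$\eta+o(1)+C\epsilon^{-C}e^{-\lambda T/4}.$$
The last term tends to zero by the choice of $T$, and $\eta$ is arbitrary. ∎

### C. Instability of the Flat Set

Consider the mean occupation measures
$$\mu_t=\frac1t\int_0^t\mathbb P\big((z(u),\sigma(u))\in\cdot\,\big)\,du.$$
They are tight by Lemma II.3. Since solutions depend continuously on $z(0)$, their weak limit points as $t\to\infty$ are stationary. In writing the measure of a set we suppress the mode.

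**Theorem III.1.** *Let the distances be regular, the sensing admissible, and $\epsilon$ sufficiently small. For every $z(0)\notin\mathcal N$, every limit point $\mu$ of $\mu_t$ satisfies $\mu(\mathcal N)=0$.*

*Proof.* For $0\le k<d$ and $z(0)\notin\mathcal N$ define the growth rate
$$\Delta_k=\frac1T\log\frac{s_{k+1}(z(T))}{s_{k+1}(z(0))}.$$
By (2),
$$|\Delta_k|\le\Xi:=\frac CT\int_0^T(1+\|z\|^2)\,dt.$$
The function $\gamma_k(z,\sigma)=\mathbb E_{z,\sigma}\Delta_k$ is continuous off $\mathcal N$. We extend it to $\mathcal N$ by its lower limit. The extension is lower semicontinuous, and by (3) it grows at most quadratically in $z$.

The function $t\mapsto\mathbb E\log s_{k+1}(z(t))$ is locally bounded and bounded above. Telescoping therefore gives $\limsup_t\int\gamma_k\,d\mu_t\le0$. By semicontinuity and Lemma II.3, $\int\gamma_k\,d\mu\le0$.

The restrictions of $\mu$ to $\mathcal N$ and to its complement are both stationary. Under the second, $T\Delta_k$ is an integrable difference of two identically distributed variables. Its mean is zero, as one sees by truncating them. Hence, if $\mu(\mathcal N)>0$, there is a stationary distribution $\nu_\epsilon$ on $\mathcal N$ with
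$$\int\gamma_k\,d\nu_\epsilon\le0\qquad(0\le k<d).\tag{8}$$

Suppose that such distributions exist along a sequence $\epsilon\to0$. By Lemmas II.3 and II.4, a subsequence of their $z$-marginals converges to a distribution $\nu_0$ on the critical points of $V$ in $\mathcal N$. Let $k$ be the smallest rank that has positive mass under $\nu_0$. Introduce the continuous functions
$$\zeta(z,\sigma)=\mathbb E_{z,\sigma}\Xi^2,\qquad M(z,\sigma)=\mathbb E_{z,\sigma}\sup_{t\le T}\|z(t)-z\|.$$
The same lemmas give $\int\zeta\,d\nu_\epsilon\le C_0$ and $\int M\,d\nu_\epsilon\to0$.

Every flat critical point of rank at least $k$ is the centre of an open ball, of some radius $\rho$, on which, off $\mathcal N$,
$$\mathbb P(\Delta_k<\beta-\eta)\le\eta+M/\rho$$
for each $\eta>0$ and all small $\epsilon$. If the rank is $k$, this holds with some $\beta\in(0,1]$ by Lemma III.3 and Markov's inequality. If the rank is larger, it holds with $\beta=0$, because $\log s_{k+1}$ is bounded near the point.

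For $a\in(0,1)$ we have $\Xi\le a\Xi^2+1/a$. Thus $\gamma_k\ge-a\zeta-1/a$ everywhere, while on each of the balls
$$\gamma_k\ge\beta-\eta-a\zeta-\frac2a\Big(\eta+\frac M\rho\Big).$$
The right-hand sides are continuous, so both bounds also hold on $\mathcal N$.

Choose a ball $U_1$ about a point of rank $k$ in the support of $\nu_0$, with rate $\beta_1$, and put $b=\beta_1\nu_0(U_1)>0$. Fix $a$ with $aC_0<b/4$. Add finitely many further balls so that the complement of their union has $\nu_0$-mass less than $ab/4$. Integrating the two bounds and using the portmanteau theorem, we obtain
$$\liminf_{\epsilon\to0}\int\gamma_k\,d\nu_\epsilon\ge b-\frac b4-\frac b4-\eta\Big(1+\frac2a\Big).$$
For small $\eta$ this contradicts (8). ∎

## IV. Global Analysis of the Switched Formation

It remains to deal with the traps outside $\mathcal N$. In Sections IV-A and IV-B we assume that $n\ge d+4$ and that some robot, the *hub*, has at least $d+2$ neighbours. We select $d+2$ of them as *leaves*. The hub, the leaves, and the links from the hub to the leaves form the *star*. At least one robot lies outside it.

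Fix $z_0\notin\mathcal N\cup\mathcal E$. Let $\mathcal R\subset\mathbb R^{dn}$ be the closure of the set of formations that can be reached from translates of $z_0$ by finitely many elementary modes. It has two properties.

First, $\mathcal R$ is forward invariant under the elementary modes. By the Lie–Trotter formula it is also forward invariant under sums of their vector fields, and it contains the limits of such trajectories.

Second, the interior of $\mathcal R$ is dense in $\mathcal R$. Indeed, a formation $z$ reached in finite time has rank $d$. It does not lie in $\mathcal E$, whose points are equilibria of all modes. The map $A\mapsto Az$ is onto $\mathcal Z$, so by Lemma III.1 we can reach open sets arbitrarily close to $z$.

### A. A Self-Propelled Star

An elementary mode only reduces the error of the link that is being seen. Nevertheless, suitable sequences of modes amplify a small error and convert it into motion.

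**Lemma IV.1.** *Let $z\in\mathcal R$ have exact star links. Translating the star by any vector $v$, with all other robots fixed, yields a point of $\mathcal R$.*

*Proof.* Let the hub be at $x$ and leaf $a$ at $x+(\ell_a+r_a)g_a$. Here $\ell_a$ is the desired length, $r_a$ is the length error, and $g_a$ is a unit vector. Let $\mathcal O$ be the open set of all $q=(x,g_1,\dots,g_{d+2})$ for which any $d$ of the $g_a$ are linearly independent. The robots outside the star will not move, so we write formations as $(q,r)$.

Since $\mathcal R$ is closed and has dense interior, it suffices to start from $(q,r)\in\mathcal R$ with $q\in\mathcal O$ and $r\ne0$, and to show that $(q+(v,0),0)\in\mathcal R$. All estimates below are locally uniform on $\mathcal O$.

*Two operations.* By seeing the hub, leaf $a$ can replace $r_a$ with any fraction of it, including zero, without changing $q$. We call this *trimming*. We may thus suppose that only one link $a$ has an error, and that this error $r$ is as small as we like.

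Let $J$ be a set of $d-1$ other leaves, and let $u\ne0$ be orthogonal to their directions. If the hub sees $J\cup\{a\}$, it converges to the nearby point where these $d$ links are exact. This point is an exponentially stable equilibrium because their directions are independent. The hub moves by $ru/\langle g_a,u\rangle+O(r^2)$, and a link $b\notin J\cup\{a\}$ acquires the error
$$-r\,\frac{\langle g_b,u\rangle}{\langle g_a,u\rangle}+O(r^2).\tag{9}$$
Both inner products are non-zero. After trimming the one remaining link, we have *transferred* the error from $a$ to $b$.

A displacement $y=O(r)$ of the hub changes $q$ by $X_y(q)+O(r^2)$, where
$$X_y=\Big(y,\frac{S_y(g_1)}{\ell_1},\dots,\frac{S_y(g_{d+2})}{\ell_{d+2}}\Big),\qquad S_y(g)=\langle g,y\rangle g-y.$$

*Amplification.* Split the leaves into a set $I$ of $d-2$ leaves and four others, $a,b,c,c'$. Project the directions of these four onto the plane orthogonal to the directions in $I$. The projections are pairwise independent. In orthonormal coordinates in which the projection of $g_b$ is vertical, the other three have distinct slopes $\kappa_a,\kappa_c,\kappa_{c'}$.

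Transfer the error from $a$ to $b$ with $J=I\cup\{c\}$, and back with $J=I\cup\{c'\}$. By (9), this *loop* turns $r$ into $\chi r+O(r^2)$, where $\chi$ is the cross ratio
$$\chi=\frac{\kappa_a-\kappa_{c'}}{\kappa_a-\kappa_c}.$$
Given $I$ and $b$, we can label the other three leaves so that $\chi>1$, or so that $\chi<0$. The labellings can be kept constant on each component of $\mathcal O$, since $\chi$ is continuous and never equals $0$ or $1$. Hence a bounded number of transfers and trimmings moves the error to any link, with either sign and with its original modulus. This changes $q$ only by $O(r)$.

*Motion.* During a loop the leaves in $I\cup\{a,b\}$ do not move. The hub is therefore displaced by $ry(q)+O(r^2)$, where
$$\langle g_j,y(q)\rangle=0\quad(j\in I\cup\{b\}),\qquad\langle g_a,y(q)\rangle=1-\chi\ne0.$$
The set $I\cup\{b\}$ can be any set of $d-1$ leaves. So the vectors $y(q)$ of the loops with $\chi>1$ span $\mathbb R^d$.

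Repeat such a loop, trimming the error back to $r$ each time. This is an Euler scheme for the vector field $X_{y(q)}(q)$, with step $r$ of either sign and local error $O(r^2)$. Passing from one loop or sign to another costs $O(r)$. Letting $r\to0$, we find that $(q',0)\in\mathcal R$ for every $q'$ in the orbit of $q$ under these vector fields on $\mathcal O$.

By the orbit theorem [22], the orbits are immersed submanifolds. Every field $X_y$ with constant $y$ is tangent to them, and so are all Lie brackets of these fields. For orthonormal $y$ and $v$, a direct calculation gives
$$[S_y,S_v](g)=\langle g,y\rangle v-\langle g,v\rangle y,\qquad[S_y,[S_y,S_v]]=S_v.$$
Thus $\operatorname{ad}_{X_y}^2$ annihilates the first component of $X_v$ and multiplies the component of leaf $a$ by $\ell_a^{-2}$. It follows that
$$\prod_{a=1}^{d+2}\big(1-\ell_a^2\operatorname{ad}_{X_y}^2\big)X_v=(v,0,\dots,0).$$
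So every translation field is tangent to the orbits. Its flow preserves $\mathcal O$, and hence each orbit. ∎

### B. Reachability of the Target Formation

**Theorem IV.1.** *Let the distances be regular, let $n\ge d+4$, and suppose that some robot has at least $d+2$ neighbours. For every $z_0\notin\mathcal N\cup\mathcal E$, the set $\mathcal R$ contains all formations with exact star links. In particular, it contains all target formations.*

*Proof.* We first describe how to tow a robot. Let $i_0,\dots,i_m$ be a simple path, and let $x_m$ be any point. Working backwards, put $x_{l-1}=x_l+\ell_{i_{l-1}i_l}u_l$, where $u_l$ is the unit vector pointing from $z_{i_l}$ to $x_l$, or any unit vector if these points coincide. Suppose that $i_0$ is at $x_0$, and let $i_1,\dots,i_m$ in turn see only their predecessors. Each $i_l$ then converges to $x_l$.

Start from a point of $\mathcal R$ with exact star links, obtained by trimming. For a robot outside the star, take a shortest path from the star to it. By Lemma IV.1 we can translate the star so that $i_0$ is at $x_0$, tow the robot to any desired point, and translate the star back. This disturbs only outside robots that are closer to the star in $\mathcal G$. Treating the most distant robots first, we can place all outside robots arbitrarily.

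The graph remains connected when the hub is deleted. For a leaf, take a shortest path in this smaller graph from the set of outside robots to the leaf. Place $i_0$ at $x_0$ and tow the leaf to any desired point of its sphere about the hub. Then trim the intermediate leaves back to their spheres. If one of them lies on the hub, trim nearby points of $\mathcal R$ instead and pass to a limit along a subsequence. Again only closer leaves are disturbed, so all directions $g_a$ can be prescribed.

Finally, translate the star to its desired position and place the outside robots. ∎

### C. The Exact Region of Attraction

We can now prove the main result.

**Theorem IV.2.** *Let $d\ge2$ and $n\ge\max\{7,d+4\}$, and let $\mathcal G$ be rigid in $\mathbb R^d$. Let the sensing be admissible and the distances regular, as they are for almost every target. There is an $\epsilon^*>0$ such that the following holds for every $\epsilon\in(0,\epsilon^*]$ and every initial mode.*

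*(a) If the initial positions do not lie in a hyperplane, then with probability one the solution of (1) converges exponentially to a formation that satisfies all distance constraints.*

*(b) Otherwise $z(t)$ remains in $\mathcal N$ and is bounded away from $\mathcal E$.*

*Proof.* Part (b) follows from the invariance of $\mathcal N$.

For (a), note that $\mathcal G$ has at least $dn-\binom{d+1}2$ links. If all degrees were at most $d+1$, we would have $n\le d+2+2/(d-1)$, contrary to the hypothesis. So Theorem IV.1 applies.

Choose $\epsilon^*$ so that Lemma II.2 and Theorem III.1 hold, and fix $\epsilon\le\epsilon^*$. Let $S$ be the event that $V(z(t))$ decays exponentially, and put $h(z,\sigma)=\mathbb P_{z,\sigma}(S)$.

By Theorem IV.1, from each $z\notin\mathcal N$ some finite schedule of elementary modes leads into the open set $\mathcal U$. From any initial mode, the random signal follows this schedule with positive probability, except during an arbitrarily short total time. By continuous dependence and Lemma II.2, $h$ has a positive lower bound near $z$. Hence it has a positive lower bound on each compact set $K\subset\mathcal Z\setminus\mathcal N$.

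By the Markov property and Lévy's zero–one law, $h(z(t),\sigma(t))\to\mathbb 1_S$ in probability. Therefore
$$\limsup_{t\to\infty}\mathbb P(z(t)\in K)\le\mathbb P(S)$$
for every such $K$. Any limit point $\mu$ of $\mu_t$ thus satisfies $\mu(\mathcal Z\setminus\mathcal N)\le\mathbb P(S)$, and Theorem III.1 gives $\mathbb P(S)=1$.

On $S$ the links are bounded and $\psi$ decays exponentially. So do the velocities (1), and hence the positions converge exponentially. ∎

Three comments on the scope of this result are in order.

(i) The limit satisfies the distance constraints. If these determine the target up to congruence, as they do on the complete graph, the robots attain the prescribed shape up to reflection. This includes almost every target in the positive-measure family of [7], for which the gradient law with permanent sensing has undesired local minima.

(ii) No locally Lipschitz, time-invariant vector field on $\mathcal Z$ makes $\mathcal E$ asymptotically stable with this region of attraction. By (R1), $\mathcal E$ is a finite union of $SO(d)$-orbits, and mirror images lie in different orbits. The region of attraction of such a field splits into disjoint open sets, one for each orbit. But $\mathcal Z\setminus\mathcal N$ is connected, because $\mathcal N$ has codimension $n-d\ge2$.

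(iii) The bound $n\ge7$ serves only to provide a hub, so the theorem also holds whenever $n\ge d+4$ and some robot has at least $d+2$ neighbours. Other small formations are not covered, and neither is slow switching or switching in which both ends of a link always act together. The exponential estimate has a random prefactor. We give no bound on $\epsilon^*$ or on the time needed to leave a trap, which may be very long.

## V. Conclusion

For generic rigid formations of at least $\max\{7,d+4\}$ robots with fast admissible random sensing, the gradient law has the same global behaviour as in the triangle: it fails exactly from the degenerate initial positions. These positions form a repelling set. Everywhere else, one-sided corrections allow a small group of robots to move itself and rearrange all the others, and random switching eventually produces a successful sequence of corrections.
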